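# Hierarchical Label Queries with the Best Partition in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We want to label a sample of $n$ points up to error $\epsilon$ using few label queries. We hold $K$ hierarchical clusterings of the sample, and perhaps only one of them fits the labels. What does it cost not to know which?

We show that, up to factors polylogarithmic in $n$ and $1/\epsilon$, the cost is an additive $\ln(2K)/\epsilon$. For trees built by median splits, one procedure matches in this sense the optimal labeler that is told both the right tree and the shape of a nearly pure pruning. This holds for every shape, and the additive term is necessary. If the competitor is also told the labels up to a symmetry of the tree, the optimal competitive ratio becomes $\widetilde\Theta(\epsilon^{-1/2})$, and the same procedure attains it.

## 1. Introduction

Given an unlabeled sample $X_{1:n}$ with hidden binary labels, we want to recover all but an $\epsilon$ fraction of the labels while requesting few of them. A hierarchical clustering helps if it has a *pruning* whose clusters are nearly pure. Dasgupta and Hsu (2008) and Urner et al. (2013) look for such a pruning by testing clusters from the root down. Their procedures are *safe*: a poor tree wastes queries but does not spoil the output.

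Kpotufe, Urner and Ben-David (2015) extend this analysis to randomized trees built from the sample. Part of their motivation is that practitioners try several clusterings before settling on one. In their analysis, however, the choice is made before any label is seen. A tree can quantize the data well and still cut across the classes, while another random seed, metric or rotation would have produced large pure clusters. We therefore ask whether a labeler can do as well as the tree that *turns out* to be best for the labels.

There are two obvious approaches. One can run a labeler on every tree, which multiplies the cost by $K$. This is prohibitive, since natural families contain exponentially many trees. Alternatively, one can select a tree and a pruning on a uniformly drawn labeled sample. The dependence on $K$ is then logarithmic, but the benefit of adaptive queries, which can be a polynomial in $1/\epsilon$, is lost.

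Our procedure keeps both advantages. It never commits to a tree, and it spends its queries on finding mistakes of its current labeling, since these are informative about all trees at once:

> Collect some random mistakes. Find small, simply described regions that contain them, using any of the trees. Mistakes are cheaper to find inside these regions, so collect twice as many, describe the regions more finely, and repeat.

### Background and Overview of Results

For one tree with a nearly pure pruning $P$, the bound of Dasgupta and Hsu (2008) is of order $|P|/\epsilon$, up to depth and logarithmic factors. Urner et al. (2013) obtain distributional bounds under Probabilistic Lipschitzness. Kpotufe et al. (2015) obtain $\widetilde O(\inf_l |T_l|\,n\epsilon+n\Gamma_l)$ for $n\gtrsim1/\epsilon^2$. Here $T_l$ is level $l$ of the tree, and $\Gamma_l$ is the mass of points that lie in some impure cluster that the clustering procedure might produce at that scale.

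Several works allow more than one source of structure.

- Balcan et al. (2008) combine active learners by dividing the budget, at a cost polynomial in their number. Hanneke (2011) treats nested classes.
- Dasgupta and Freund (2023) allow arbitrary overlapping regions and substantial noise, with logarithmic dependence on the number of regions. Their bound depends on the scale below which *every* region around a point has the right bias, so adding a poor tree can worsen it.
- Price and Zhou (2023) compete with the optimal learner for a given class, within the logarithm of its covering number. For prunings this factor can be of order $|P|$. Their result also does not compare a union of classes with one of its members.
- Herbst and Huang (2019) study label-dependent splits for dataset annotation.

We introduce a parameter $\Phi_\epsilon(P)$, the *spread* of a pruning, and prove the following.

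1. For any family of $K$ trees, a safe labeler requests
$$\widetilde O\Big(\min_{T,P}\ \Phi_\epsilon(P)+\frac{\ln 2K}{\epsilon}\Big)$$
labels. The minimum is over all trees in the family and all their prunings of error at most $\epsilon/2$ (Theorem 6).
2. On a median tree, $\Phi_\epsilon(P)$ is at most a constant times the cost of *any* labeler that knows the tree and the shape of $P$ and reaches error $\epsilon/500$. The term $\ln(2K)/\epsilon$ is also necessary, up to a factor $\ln(1/\epsilon)$ (Theorem 7).
3. A competitor that knows the whole labeled tree up to symmetry can gain a further factor $\epsilon^{-1/2}$, and no more, up to logarithms (Theorem 8).

Throughout, $\widetilde O$ hides powers of $\ln n$, $\ln(1/\epsilon)$ and $\ln(1/\delta)$, and never of $\ln K$. The first result holds for arbitrary trees. The two optimality results concern median trees, and all three concern the low-noise regime of the earlier work on hierarchical labeling.

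Some ingredients are familiar. Querying inside a shrinking region goes back to Cohn et al. (1994), and concentrating on current mistakes goes back to boosting (Schapire, 1990). Growing a population of rare points in stages resembles the method of Aldous and Vazirani (1994). Competitors that know the input up to symmetry appear in Afshani et al. (2017), Grossman et al. (2020) and Ben-Eliezer et al. (2023).

## 2. Preliminaries

### 2.1. Families of trees

We identify the sample with a set $\mathsf X$ of $n\ge2$ points and write $\mu$ for its uniform measure, called *mass*. The hidden labeling $y:\mathsf X\to\{0,1\}$ is fixed and arbitrary. The *error* of a labeling $f$ is $\mu(f\ne y)$. A labeler requests values $y(x)$ adaptively and returns a labeling. Repeated requests are free.

**Definition 1 (Trees and prunings)** *A* tree *$T$ is a sequence of nested partitions $T_0=\{\mathsf X\},T_1,\dots$ that ends in singletons. Their members are its* clusters. *A* pruning *$P$ is a partition of $\mathsf X$ into clusters of $T$. We write $\operatorname{err}(P)$ for the least error of a labeling that is constant on each cluster of $P$. A* median tree *has $n=2^h$ and splits every non-singleton cluster into two equal halves.*

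We are given a family $\mathcal T$ of $K$ trees, which may depend on the sample in any way. For each tree, fix an ordering of $\mathsf X$ in which all its clusters are intervals. A *breakpoint* of a labeling in $T$ is a pair of consecutive points with different labels.

### 2.2. Complexity of a pruning

The next parameter measures how scattered a union of clusters of $P$ can be.

**Definition 2 (Spread)** *The spread $\Phi_\epsilon(P)$ of a pruning $P$ of $T$ is the least integer $Q\ge1$ with the following two properties.*

*(a) The $Q$ heaviest clusters of $P$ (all of them, if there are fewer) have total mass at least $1-\epsilon/20$.*

*(b) Let $e\ge\epsilon$, and let $B$ be any union of clusters of $P$ with $\mu(B)\le e$. There is a set $B'\subseteq B$ with $\mu(B\setminus B')\le e/80$ such that, for every integer $t\ge1$, $B'$ can be covered by at most $t$ clusters of $T$ of total mass at most $4e+Qe/t$.*

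For $t\le Qe$, the root alone is a valid cover. It follows that $\Phi_\epsilon(P)\le\min\{n,\lceil|P|/\epsilon\rceil\}$. The spread can be much smaller. If $P$ has $k$ clusters of equal mass, then $B$ consists of at most $ke$ of them, so $\Phi_\epsilon(P)\le k$.

We will compare our procedure with labelers that are given advance information.

**Definition 3 (Informed labelers)** *For a set $\mathcal F$ of labelings, $\operatorname{OPT}(\mathcal F,\epsilon)$ is the least integer $q\ge1$ such that some randomized labeler has expected error at most $\epsilon$, and makes at most $q$ requests in expectation, on every $y\in\mathcal F$.*

*A* symmetry *of a median tree is a permutation of $\mathsf X$ that maps clusters to clusters. For a pruning $P$, let $\mathcal F(P)$ be the set of labelings that are constant on the clusters of $\sigma P$ for some symmetry $\sigma$. For a labeling $f$, let $\mathcal F(f)=\{f\circ\sigma:\sigma\text{ a symmetry}\}$.*

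A labeler for $\mathcal F(P)$ knows the tree and the exact shape of a pure pruning. It faces no noise and need not be safe. Any assumption that only constrains the numbers, masses or nesting of the clusters in a pure pruning describes a union of classes $\mathcal F(P)$. Competing with every $\mathcal F(P)$ therefore means competing with the best labeler designed for each such assumption.

## 3. Labeling Procedure

Let $0<\epsilon,\delta<1/2$, $L=\lceil\log_2(1/\epsilon)\rceil$ and $R=50L$. The procedure maintains a labeling $b$, a presumed bound $e$ on its error, and a budget $Q$. It searches for mistakes in regions of the following kind.

**Definition 4 (Regions)** *Given $b$, let $g_{T,k}$ be a labeling closest to $b$ among those with at most $k$ breakpoints in $T$, with ties broken by a fixed rule. Let $N_r(g)$ consist of the $r$ nearest points on each side of each breakpoint of $g$. For an integer $t\ge1$, the family $\mathcal S_t=\mathcal S_t(b,e,Q)$ consists of all sets of mass at most $32Qe/t$ that have the form*
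$$\{g\ne b\}\ \cup\ N_r(g)\ \cup\ I .$$
*Here $T\in\mathcal T$, $g=g_{T,k}$, $k,r\ge0$, and $I$ is a union of at most $2t$ intervals of $T$.*

Only values $k,r<n$ matter, and there are at most $n^2$ intervals, counting the empty one. Hence
$$|\mathcal S_t|\le Kn^{4t+2}.\tag{1}$$
The family contains $\emptyset$. Note that $g_{T,k}$ is computed from $b$ without any labels. It transfers what has been learned so far to the tree $T$, and it contributes only a factor $Kn$ to (1), however many breakpoints it has.

To *sample $W$ at rate $m$* means to request the labels of $\lceil m\mu(W)\rceil$ independent uniform points of $W$. We then estimate $\mu(A\cap W)$ by $\hat\mu(A)$, defined as $\mu(W)$ times the fraction of these points that lie in $A$. If $W=\emptyset$, we set $\hat\mu=0$.

**Algorithm 1** Labeler$(\mathcal T,\epsilon,\delta)$

For $s=1,2,\dots$:

1. Set $Q\leftarrow2^s\big\lceil\ln(Kn/\delta)/(\epsilon\ln n)\big\rceil$. If $Q\ge n$, request all labels and return them.
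2. Set $b\leftarrow0$. For $i=3L,3L-1,\dots,0$, set $b\leftarrow\text{Improve}\big(b,(4/3)^i\epsilon,Q\big)$.
3. Request the labels of $\lceil144\,\epsilon^{-1}\ln(2^{s+1}/\delta)\rceil$ independent uniform points. If $b$ is wrong on at most a $7\epsilon/8$ fraction of them, return $b$.

**Algorithm 2** Improve$(b,e,Q)$

1. Set $W_0\leftarrow\mathsf X$. For $j=0,\dots,L$:
   - Set $t_j\leftarrow\lceil2^{j-L}Q\rceil$ and $m_j\leftarrow\frac{1300L}{e}\big(R\ln(Kn^{4t_j+2})+\ln(64L^2/\delta)\big)$.
   - Sample $W_j$ at rate $m_j$, obtaining $\hat\mu_j$.
   - If $j<L$, start from $W_{j+1}=\emptyset$ and repeat $R$ times: add to $W_{j+1}$ a region $U\in\mathcal S_{t_j}$ that maximizes $\hat\mu_j\big((\{b\ne y\}\cap U)\setminus W_{j+1}\big)$.
2. Let $\hat f$ minimize $\hat\mu_L(\hat f\ne y)$ among labelings with at most $Q$ breakpoints in some tree of $\mathcal T$.
3. Return the labeling that equals $\hat f$ on $W_L$ and $b$ elsewhere.

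Each optimization can be done by dynamic programming along the ordering of each tree. The running time is thus polynomial in $n$, $K$, $1/\epsilon$ and $\ln(1/\delta)$. For exponentially large families, we make claims only about the number of labels.

## 4. Results

### 4.1. Error bound

The procedure is safe for every family of trees. The proof is in Appendix B.

**Theorem 5 (Labeling error)** *For every $y$, with probability at least $1-\delta$, Algorithm 1 returns a labeling of error at most $\epsilon$.*

### 4.2. Label query bound

Our main upper bound is proved in Section 6.

**Theorem 6** *There is a universal constant $c_0$ such that, for every $y$ and $\mathcal T$, with probability at least $1-\delta$, Algorithm 1 requests at most*
$$c_0\ln^5(1/\epsilon)\left(\ln n\cdot\min_{T,P}\Phi_\epsilon(P)+\frac{\ln(Kn/\delta)}{\epsilon}\right)$$
*labels. The minimum is over $T\in\mathcal T$ and prunings $P$ of $T$ with $\operatorname{err}(P)\le\epsilon/2$.*

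Only the total error of $P$ is constrained, so individual clusters may be very impure. Nothing is assumed about the other $K-1$ trees.

### 4.3. Comparison with informed labelers

The next two theorems are proved in Section 7.

**Theorem 7 (Known tree and shape)**

*(i) Every pruning $P$ of a median tree satisfies*
$$\Phi_\epsilon(P)\le2000\operatorname{OPT}(\mathcal F(P),\epsilon/500).$$
*So if the tree belongs to $\mathcal T$ and $\operatorname{err}(P)\le\epsilon/2$, then with probability at least $1-\delta$ the number of labels requested by Algorithm 1 is*
$$\widetilde O\Big(\operatorname{OPT}(\mathcal F(P),\epsilon/500)+\frac{\ln2K}{\epsilon}\Big).$$

*(ii) Let $\epsilon\le1/12$, let $n$ be a power of two, and let $1/\epsilon\le K\le2^{\epsilon n}$. There are a family of at most $K$ median trees and a set $\mathcal F$ of labelings, each constant on the two children of the root of one of these trees, such that*
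$$\operatorname{OPT}(\mathcal F,\epsilon)\ge\frac{\ln K}{288\,\epsilon\ln(1/\epsilon)}.$$

Every pruning other than $\{\mathsf X\}$ refines the first split, so (ii) applies to every nontrivial shape. Both terms in (i) are therefore necessary for every such shape, up to logarithmic factors and the constant in the accuracy. To compare the high-probability guarantees with expectations, take $\delta<\min\{\epsilon,1/n\}$.

The competitor in Theorem 7 does not know the labels of the clusters. Revealing these as well changes the answer.

**Theorem 8 (Known labeled tree)**

*(i) Let $T\in\mathcal T$ be a median tree, and let $f_0$ be any labeling of error at most $\epsilon/2$. With probability at least $1-\delta$, the number of labels requested by Algorithm 1 is*
$$\widetilde O\Big(\frac{\operatorname{OPT}(\mathcal F(f_0),\epsilon/500)}{\sqrt\epsilon}+\frac{\ln2K}{\epsilon}\Big).$$

*(ii) Let $\epsilon\le1/96$, and let $N\ge1/\epsilon$ and $n\ge N/\sqrt\epsilon$ be powers of two. On a single median tree there is a set $\mathcal F$ of labelings such that*
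$$\operatorname{OPT}(\mathcal F(f),0)\le12N\ \text{ for every }f\in\mathcal F,\qquad\text{but}\qquad\operatorname{OPT}(\mathcal F,\epsilon)\ge\frac{N}{120\sqrt\epsilon}.$$

Thus no labeler is optimal on every labeled tree. Since $N$ can be arbitrarily large, the gap is not caused by the additive cost of safety.

## 5. Instantiation of results

### 5.1. Bounds in terms of levels

Call a cluster *pure* if its minority label occupies at most an $\epsilon/4$ fraction of it. For a tree $T$, let $A_j$ be the set of clusters at level $j$ that have no pure ancestor at an earlier level. Let $G_j$ be their total mass, so that $1=G_0\ge G_1\ge\cdots$.

**Corollary 9** *With probability at least $1-\delta$, Algorithm 1 requests*
$$\widetilde O\left(\min_{T\in\mathcal T,\ l\ge0}\Big\{\sum_{j\le l}|A_j|\Big(1+\frac{G_j}{\epsilon}\Big)+nG_{l+1}\Big\}+\frac{\ln2K}{\epsilon}\right)$$
*labels. The term $nG_{l+1}$ can be omitted whenever $G_{l+1}\le\epsilon/4$.*

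**Proof** Fix $T$ and $l$, and let $Q$ be the expression in braces, rounded up. Let $P_j$ consist of all members of $A_j$ and the pure members of $A_0,\dots,A_{j-1}$. This pruning has at most $s_j=\sum_{i\le j}|A_i|$ clusters, and its impure clusters have total mass $G_{j+1}$.

If $G_{l+1}\le\epsilon/4$, take $P=P_l$. Otherwise obtain $P$ by breaking the impure clusters of $P_l$ into singletons. In both cases $\operatorname{err}(P)\le\epsilon/2$ and $|P|\le Q$. By Theorem 6, it remains to verify Definition 2(b), which we do with $B'=B$.

Suppose $s_{j-1}\le t<s_j$ for some $1\le j\le l$. Cover $B$ by the members of $P_{j-1}$ that it meets. They have mass at most $e+G_j$, and
$$tG_j\le\sum_{i\le j}|A_i|G_i\le Qe.$$
Now suppose $t\ge s_l$. If $P=P_l$ or $t\ge ne$, then $B$ is itself a union of at most $t$ clusters. Otherwise cover it by the members of $P_l$ that it meets. They have mass at most $e+G_{l+1}$, and $tG_{l+1}\le neG_{l+1}\le Qe$. ■

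For a single tree, this implies Theorem 7 of Kpotufe et al. (2015) up to logarithmic factors. Under their hypotheses, their Lemma 16 shows that, with high probability, every cluster of empirical mass at least $\epsilon$ whose minority label has probability at most $\epsilon/162$ is pure in our sense. So $nG_{l+1}$ is at most $|T_l|n\epsilon$ plus their $\Gamma$ term. The remaining sum charges at most $2/\epsilon\le n\epsilon$ per cluster. Corollary 9 also takes the minimum over all trees.

### 5.2. Practical families of trees

Recall that $m$ affine functions on $\mathbb R^D$ have at most $(2m+1)^D$ sign patterns. Hence linear functionals order a sample in $\mathbb R^D$ in at most $n^{O(D)}$ ways, with ties broken by index.

**Rotated $k$-d trees and projection trees.** Consider median $k$-d trees that cycle through the coordinates, under all linear changes of coordinates. Each is determined by $D$ such orderings, so $\ln K=O(D^2\ln n)$. Median trees that use one arbitrary direction per level have $\ln K=O(D\ln^2n)$. By Theorem 7, we match the best rotation for $\widetilde O(D^2/\epsilon)$ extra labels, and the best sequence of directions for $\widetilde O(D/\epsilon)$.

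**Dyadic trees on an unknown projection.** The exponent $d-1$ below is the familiar one for active learning of boundaries in a known $d$-dimensional space (Castro and Nowak, 2008; Dasarathy et al., 2015). Not knowing that space costs only an additive term.

**Corollary 10** *Fix $d\ge2$ and $c\ge1$. Let $X_{1:n}$ be i.i.d. in $\mathbb R^D$. Suppose that, for an unknown affine map $\Pi$, the variable $\Pi X$ takes values in $[0,1]^d$ and has density at most $c$. Suppose also that $y(x)=\mathbb 1\{\Pi x\in S\}$, where for every $j$ the boundary of $S$ meets at most $c2^{j(d-1)}$ dyadic cubes of side $2^{-j}$. There is a family $\mathcal T$, built without knowledge of $\Pi$ or $S$, for which Algorithm 1 requests*
$$\widetilde O\big(\epsilon^{-(d-1)}+D/\epsilon\big)$$
*labels with probability at least $1-2\delta$.*

**Proof** Let $l$ be the least integer with $2c^22^{-l}\le\epsilon/4$. For every affine map that sends the sample into $[0,1]^d$, take the induced dyadic tree down to level $l$, followed by singletons. Counting sign patterns in each coordinate gives $\ln K=O(dD\ln(n/\epsilon))$.

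For the map $\Pi$, only boundary cubes can be impure, so $|A_j|=O(2^{j(d-1)})$. The boundary cubes of level $j$ have probability at most $c^22^{-j}$. If $n$ exceeds a suitable constant times $\ln(l/\delta)/\epsilon$, Chernoff bounds give $G_{j+1}\le2c^22^{-j}$ for all $j\le l$, with probability at least $1-\delta$. Corollary 9 then gives the claim. For smaller $n$, requesting every label is within the bound. ■

## 6. Analysis of the label query bound in Theorem 6

The main step is Lemma 13, which shows that each call to Improve reduces the error bound by a constant factor. We use the following form of Bernstein's inequality, proved in Appendix A.

**Lemma 11** *Let $\mathcal A$ be a fixed finite family of sets. Sample $W$ at rate $m\ge26\ln(2|\mathcal A|/\delta_0)/\eta$. With probability at least $1-\delta_0$, every $A\in\mathcal A$ satisfies*
$$|\hat\mu(A)-\mu(A\cap W)|\le\mu(A\cap W)/50+\eta .$$

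The current labeling $b$ may have been assembled from many unsuitable trees. We therefore need a covering property that holds for *every* accurate $b$.

**Definition 12 (Traceable labeling)** *A labeling $f$ is $Q$-traceable if:*

- *it has at most $Q$ breakpoints in some tree of $\mathcal T$;*
- *its error is at most $0.55\,\epsilon$;*
- *for every $e\ge\epsilon$ and every $b$ of error at most $e$, there is a set $E$ with $\mu(E)\le e/20$ such that, for each $1\le t\le Q$, some member of $\mathcal S_t(b,e,Q)$ contains $\{b\ne f\}\setminus E$.*

**Lemma 13 (One improvement step)** *Suppose some $f$ is $Q$-traceable, $e\ge\epsilon$, and $b$ has error at most $e$. With probability at least $1-(L+1)\delta/(16L^2)$, the output of* Improve$(b,e,Q)$ *has error at most $3e/4$.*

**Proof** Take $E$ from Definition 12 and put
$$M=\{b\ne y\},\qquad M^*=(M\cap\{f=y\})\setminus E .$$
Then $M^*\subseteq\{b\ne f\}\setminus E$, so each $\mathcal S_{t_j}$ has a member that contains $M^*$.

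At stage $j$, condition on the past and apply Lemma 11 with $\eta=e/(50L)$ and $\delta_0=\delta/(16L^2)$. For $j<L$, let $\mathcal A$ consist of $M$ and all sets $M^*\setminus V$, where $V$ is a union of $R$ members of $\mathcal S_{t_j}$. For $j=L$, let it consist of the error sets of the at most $2Kn^Q$ candidates for $\hat f$. By (1), in both cases $|\mathcal A|\le2(Kn^{4t_j+2})^R$, so the rate $m_j$ suffices. Assume that the conclusion of Lemma 11 holds at all $L+1$ stages.

Fix $j<L$. A region containing $M^*$ is available at each of the $R$ greedy steps, so every step gains at least $\hat\mu_j(M^*\setminus W_{j+1})$. The gains add up to at most $\hat\mu_j(M)\le1.02e+\eta\le1.04e$. Therefore
$$\mu\big((M^*\cap W_j)\setminus W_{j+1}\big)\le\frac{50}{49}\Big(\frac{1.04e}{R}+\eta\Big)\le\frac{e}{20L}.$$
Since $W_0=\mathsf X$, every point outside $W_L$ lies in some $W_j\setminus W_{j+1}$. Summing over $j$ gives $\mu(M^*\setminus W_L)\le e/20$. The error of the output outside $W_L$ is thus
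$$\mu(M\setminus W_L)\le\mu(\{f\ne y\}\setminus W_L)+\mu(E)+\mu(M^*\setminus W_L)\le\mu(\{f\ne y\}\setminus W_L)+\frac e{10}.$$
Inside $W_L$, we use the fact that $f$ is a candidate for $\hat f$:
$$\mu(\{\hat f\ne y\}\cap W_L)\le\frac{51}{49}\mu(\{f\ne y\}\cap W_L)+\frac{100}{49}\eta\le\mu(\{f\ne y\}\cap W_L)+\frac e{10}.$$
The total error is at most $0.55\epsilon+e/5\le3e/4$. ■

**Lemma 14** *Let $Q^*\ge1$, and suppose that a $Q$-traceable labeling exists for every integer $Q\ge Q^*$. With probability at least $1-\delta$, Algorithm 1 requests*
$$O\big(L^5(Q^*\ln n+\ln(Kn/\delta)/\epsilon)\big)$$
*labels.*

**Proof** We first bound the cost of round $s$ deterministically. Its budget satisfies $Q\ge1/\epsilon$ and $Q\ln n\ge2^s\ln(Kn/\delta)/\epsilon$. In any call to Improve, $t_0\mu(W_0)\le Q\epsilon+1\le2Qe$. For $j\ge1$,
$$t_j\,\mu(W_j)\le2t_{j-1}\cdot R\cdot\frac{32Qe}{t_{j-1}}=64RQe .$$
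Also $m_j=O\big(L^2(t_j\ln n+\ln(K/\delta))/e\big)$. So each stage requests $O(L^3Q\ln n)$ labels. A round has $(3L+1)(L+1)\le8L^2$ stages, and steps 1 and 3 cost $O(Q\ln n)$. The round therefore costs $O(L^5Q\ln n)$.

Consider the first round with $Q\ge Q^*$, and suppose that its step 2 is reached. The initial error is at most $1\le(4/3)^{3L}\epsilon$. By Lemma 13, with probability at least $1-\delta/2$, the final $b$ has error at most $3\epsilon/4$. By Appendix B, step 3 then accepts it except with probability at most $\delta/4$. The budgets double from round to round, so summing the costs proves the lemma. ■

### 6.1. Proof of Theorem 6

Fix $T$ and $P$ attaining the minimum, and write $\Phi=\Phi_\epsilon(P)$. Let $f$ give the majority label to each of the $\Phi$ heaviest clusters of $P$, and the label $0$ to all other points. By Definition 2(a), its error is at most $\epsilon/2+\epsilon/20=0.55\epsilon$. It is constant on the clusters of $P$ and has at most $2\Phi$ breakpoints. By Lemma 14, it suffices to show that $f$ is $Q$-traceable for every $Q\ge2\Phi$.

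Let $b$ have error at most $e$, where $e\ge\epsilon$, and put $g=g_{T,2\Phi}$. Since $f$ is a candidate for $g$,
$$\mu(g\ne b)\le\mu(f\ne b)\le2e,\qquad\mu(g\ne f)\le4e .$$
Cut the ordering of $T$ at all breakpoints of $f$ and of $g$. The set $\{g\ne f\}$ is a union of some of the resulting intervals, which we call *pieces*. Call a piece *attached* if one of its ends is at a breakpoint of $g$.

Each end of an unattached piece is at a breakpoint of $f$ or at an end of the ordering. The union $B$ of the unattached pieces is therefore a union of clusters of $P$. Apply Definition 2(b) to $B$ with $4e$ in place of $e$, and set $E=B\setminus B'$. Then $\mu(E)\le e/20$.

Given $1\le t\le Q$, we cover $\{g\ne f\}\setminus E$ in three parts.

- The set $B'$ is covered by at most $t$ clusters of total mass at most $16e+4\Phi e/t$.
- There are at most $t$ attached pieces of mass greater than $4e/t$. Their total mass is at most $4e$.
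- All other attached pieces lie in $N_r(g)$ for $r=\lfloor4en/t\rfloor$. This set has mass at most $2\cdot2\Phi\cdot4e/t$.

Add $\{g\ne b\}$ to these three sets. The union contains $\{b\ne f\}\setminus E$ and has the form required in Definition 4. Its mass is at most
$$22e+20\Phi e/t\le32Qe/t,$$
so it belongs to $\mathcal S_t$. ■

## 7. Analysis of informed labelers

Our lower bounds use a standard device: compare the true run of a labeler with a run in which it never meets a hidden set (see, e.g., Dasgupta, 2005). We need a version that is linear in both error and queries, so that it can be summed over clusters of different sizes.

**Lemma 15 (Hidden sets)** *Let $C_1,C_2,\dots$ be disjoint subsets of $\mathsf X$. Let $H_i\subseteq C_i$ be independent random sets such that $\mu(H_i)=a_i$ always, and $\mathbb P(x\in H_i)=p_i\le1/2$ for every $x\in C_i$. Obtain the hidden labeling by flipping a fixed labeling $y_0$ on $\bigcup_iH_i$. For any labeler, let $\epsilon_i$ be the expected mass of its errors in $C_i$, and let $q_i$ be its expected number of requests in $C_i$. Then*
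$$a_i\le3\epsilon_i+6a_ip_iq_i .$$

**Proof** Condition on the labeler's random bits and on all hidden sets other than $H_i$. By linearity, it suffices to prove the conditional inequality. Drop the index $i$ and assume $a>0$.

Run the labeler with $H$ replaced by $\emptyset$. Let $x_1,\dots,x_u$ be the distinct points of $C$ that it requests, and let $G\subseteq C$ be the set on which its output differs from $y_0$. The true run agrees with this one until it requests a point of $H$.

Suppose $u\ge1/(4p)$. By a union bound, each of the first $\lceil1/(4p)\rceil$ points is requested in the true run with probability at least $3/4$. Hence $q\ge3/(16p)$, and $6apq\ge a$.

Otherwise, the two runs coincide with probability at least $3/4$. When they do, the error in $C$ is $\mu(G\triangle H)$. If $\mu(G)\ge3a/2$, this quantity is always at least $a/2$, so the expected error is at least $3a/8$. If $\mu(G)<3a/2$, it is always at most $5a/2$, while its mean is $a+(1-2p)\mu(G)\ge a$. The expected error is then at least $a-\frac14\cdot\frac{5a}2=\frac{3a}8$. In both cases, three times the expected error is at least $a$. ■

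In a median tree, a uniformly random symmetry of the subtree below $C$ sends any given point of $C$ to a uniform point of $C$. The image of a fixed subset of mass $a\le\mu(C)/2$ is therefore a hidden set with $p=a/\mu(C)$.

### 7.1. Proof of Theorem 7

**Part (i).** Fix a labeler that attains $q=\operatorname{OPT}(\mathcal F(P),\epsilon/500)$.

To verify Definition 2(a), label the clusters of $P$ with independent fair bits. Let $\pi_C$ be the probability that $C$ receives a request, so that $\sum_C\pi_C\le q$. The label of a cluster that receives no request is independent of the output. Hence
$$\tfrac12\sum_{C\in P}\mu(C)(1-\pi_C)\le\epsilon/500 .$$
The sum $\sum_C\mu(C)\pi_C$ is at most the mass of the $q$ heaviest clusters. That mass is therefore at least $1-\epsilon/250$.

To verify Definition 2(b), fix $e$ and a nonempty $B$. Put $\theta=e/(1000q)$ and $a_C=\mu(B\cap C)$. Call a cluster $C$ of $T$ *faint* if
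$$a_C\le\mu(C)/2\qquad\text{and}\qquad a_C^2\le\theta\mu(C).$$
Let $B'$ be the part of $B$ that lies in no faint cluster.

Apply independent random symmetries inside the maximal faint clusters. This turns $\mathbb 1_B$ into a random member of $\mathcal F(P)$, and each of these clusters contains a hidden set with $a_Cp_C\le\theta$. Summing Lemma 15 over them gives
$$\mu(B\setminus B')\le3\epsilon/500+6\theta q\le0.012\,e\le e/80 .$$

Now fix $t$ and put $s=\mu(B)/t$. For each $x\in B'$, take the smallest cluster $C\ni x$ with $a_C\ge s$. The root qualifies, so this cluster exists. If $C=\{x\}$, then $\mu(C)=a_C$. Otherwise the child $C'$ containing $x$ has $a_{C'}<s$ and is not faint, so $\mu(C')<\max\{2s,s^2/\theta\}$. In either case,
$$\mu(C)\le4a_C+2s^2/\theta .$$
The maximal clusters among those chosen are disjoint and cover $B'$. Each has $a_C\ge s$, so there are at most $t$ of them. Their total mass is at most
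$$4e+2ts^2/\theta\le4e+2000\,qe/t .$$
Thus $\Phi_\epsilon(P)\le2000q$, and Theorem 6 gives the query bound.

**Part (ii).** Let $w\ge2$ be the power of two with $1/(12\epsilon)<w\le1/(6\epsilon)$. Let $k$ be the largest power of two with $w^k\le K$. Then $k\ge\ln K/(2\ln(1/\epsilon))$ and $2kw\le n$.

Divide $\mathsf X$ into $k$ equal groups, and each group into $w$ equal slots. Let $y_0$ equal $1$ on exactly half of each slot. Let $\mathcal F$ consist of the $w^k$ labelings obtained by flipping one slot in each group. Each of them equals $1$ on exactly half of $\mathsf X$, so some median tree separates its labels at the root. These trees form the family.

Choose the flipped slots uniformly and independently. Apply Lemma 15 with $a_i=1/(kw)$ and $p_i=1/w$, and sum over the groups. For $q=\operatorname{OPT}(\mathcal F,\epsilon)$ this gives
$$\frac1w\le3\epsilon+\frac{6q}{kw^2}.$$
Since $3\epsilon\le1/(2w)$, we get $q\ge kw/12$, which implies the stated bound. ■

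### 7.2. Proof of Theorem 8

**Part (i).** Let $q=\operatorname{OPT}(\mathcal F(f_0),\epsilon/500)$, $\theta=\epsilon/(1000q)$ and $h=\log_2n$. In this proof, $a_C$ denotes the mass of the minority label of $f_0$ in $C$, and $C$ is *faint* if $a_C^2\le\theta\mu(C)$.

Singletons are faint, so the maximal faint clusters form a pruning $P$. Let $f$ give each of them its majority label under $f_0$. Applying random symmetries inside these clusters and summing Lemma 15, we obtain
$$\mu(f\ne f_0)\le3\epsilon/500+6\theta q\le\epsilon/20 .$$
So $f$ has error at most $0.55\epsilon$.

Next we count the clusters at one level that are not faint. Each has $a_C^2>\theta\mu(C)\ge2\theta a_C$, so $a_C>2\theta$. Apply random symmetries inside them. Dividing the inequality of Lemma 15 by $a_C$ gives
$$1\le3\epsilon_C/(2\theta)+3q_C .$$
Summing shows that there are at most $6q$ such clusters per level. Hence $|P|\le6qh+1$, and $f$ has at most $k=6qh$ breakpoints.

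We claim that $f$ is $Q$-traceable, with $E=\emptyset$, whenever
$$Q\ge Q^*:=2k+\sqrt{6k/\theta}.$$
Since $Q^*=O(qh/\sqrt\epsilon)$, part (i) then follows from Lemma 14.

Let $b$ have error at most $e$, where $e\ge\epsilon$, and put $g=g_{T,k}$. Then $\mu(g\ne b)\le\mu(f\ne b)\le1.55e$. The set $Z=\{g\ne f\}\cup\{f\ne f_0\}$ therefore has mass at most $4e$, and it contains $\{g\ne f_0\}$. Given $1\le t\le Q$, put
$$s=4e/t,\qquad\lambda=\max\{s,s^2/\theta\}.$$
We construct a set $U\supseteq\{b\ne f\}$ of the form in Definition 4 with
$$\mu(U)\le6e+6k\lambda .\tag{2}$$

If $\lambda>1$, take $U=\mathsf X$. Otherwise consider the deepest level whose clusters have mass $m\ge\lambda$. Either these clusters are singletons or $m<2\lambda$. The clusters $C$ of this level that meet $\{g\ne f\}$ are of three kinds.

1. *$g$ is not constant on $C$.* Then $C\subseteq N_{nm-1}(g)$, and this set has mass at most $4k\lambda$.
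2. *$g$ is constant on $C$, and $C$ lies inside a cluster of $P$.* Then $f$ is also constant on $C$, so $C\subseteq Z$ and $\mu(C\cap Z)=m\ge s$. These clusters have total mass at most $4e$.
3. *$g$ is constant on $C$, and $C$ lies inside no cluster of $P$.* Then $C$ is not faint, so $\mu(C\cap Z)\ge a_C>\sqrt{\theta m}\ge s$. There are at most $6q$ such clusters and none is a singleton. Their total mass is at most $12q\lambda\le2k\lambda$.

There are at most $\mu(Z)/s\le t$ clusters of the last two kinds. Let $U$ be their union together with $N_{nm-1}(g)$ and $\{g\ne b\}$. This set satisfies (2).

Finally, use $\mu(U)\le1$ and $\min\{1,z\}\le\sqrt z$:
$$\mu(U)\le6e+6ks+\min\{1,6ks^2/\theta\}\le6e+\Big(24k+4\sqrt{6k/\theta}\Big)\frac et\le\frac{18Qe}{t}.$$
So $U\in\mathcal S_t$, which proves the claim.

**Part (ii).** We use a few easily read labels to reveal the symmetry. This tells the informed labeler where to search, but is of no use to a labeler that does not know $f$.

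A complete binary tree of any depth has a colouring of its leaves with three colours that is preserved by no nontrivial symmetry. In fact it has three pairwise inequivalent such colourings. At depth $0$ they are the three colours. If $\alpha,\beta,\gamma$ work at one depth, then $(\alpha,\beta),(\beta,\gamma),(\gamma,\alpha)$ work at the next.

Let $w\ge2$ be the power of two with $1/(96\epsilon)<w^2\le1/(24\epsilon)$. Then $w\le N$ and $4Nw\le n$. Call the $N$ clusters at level $\log_2N$ *blocks*. The tree divides each block into four *quarters*, and each quarter into $w$ *slots*. Colour the blocks as above, with colours $1,2,3$. In a block of colour $c$, let $y_0$ equal $1$ on the first $c$ quarters and $0$ on the others.

Divide the blocks into $N/w$ groups of $w$ blocks. The fourth quarters of a group contain $w^2$ slots in total. Let $\mathcal F$ consist of the labelings obtained from $y_0$ by flipping one of these slots in each group.

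Suppose that $f\in\mathcal F$ is known and the hidden labeling is $f\circ\sigma$. Request two points from different slots of every quarter, which takes $8N$ requests. A quarter is entirely labeled $1$ exactly when both answers are $1$. This reveals the colour of every block, and hence the action of $\sigma$ on the blocks. The $N/w$ blocks that contain a flipped slot are now known. Requesting one point from each of their slots takes $4N$ more requests and determines the labeling. Thus $\operatorname{OPT}(\mathcal F(f),0)\le12N$.

For the lower bound, choose the flipped slots uniformly and independently. Apply Lemma 15 with $C_i$ the union of the fourth quarters in group $i$, so that $a_i=1/(4Nw)$ and $p_i=1/w^2$. For $q=\operatorname{OPT}(\mathcal F,\epsilon)$, summing over the groups gives
$$\frac1{4w^2}\le3\epsilon+\frac{6q}{4Nw^3}.$$
Since $3\epsilon\le1/(8w^2)$, we conclude that $q\ge Nw/12\ge N/(120\sqrt\epsilon)$. ■

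## Appendix A. Sampling Bound

**Proof of Lemma 11** Assume $W\ne\emptyset$, fix $A$, and write $a=\mu(A\cap W)$. The estimate $\hat\mu(A)$ is a sum of independent variables with values in $[0,1/m]$. Its mean is $a$, so its variance is at most $a/m$. By Bernstein's inequality, with probability at least $1-2\exp(-u)$,
$$|\hat\mu(A)-a|\le\sqrt{\frac{2au}m}+\frac{2u}{3m}\le\frac a{50}+\frac{26u}m .$$
Take $u=\ln(2|\mathcal A|/\delta_0)$ and apply a union bound. ■

## Appendix B. Labeling Error

**Proof of Theorem 5** Condition on the labeling $b$ tested in round $s$, and let $m$ be the number of test points. We apply the multiplicative Chernoff bounds. If $b$ has error greater than $\epsilon$, it is accepted with probability at most $\exp(-m\epsilon/128)$. If it has error at most $3\epsilon/4$, it is rejected with probability at most $\exp(-m\epsilon/144)$. Both quantities are at most $\delta/2^{s+1}$.

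Summing over $s$, the probability of ever accepting a labeling of error greater than $\epsilon$ is at most $\delta/2$. If no labeling is accepted, the budget eventually reaches $n$, and the procedure returns $y$ itself. ■
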